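# Optimal Ranks for Tensor Train Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how large the ranks of a random projection in the tensor train (TT) format must be. For tensors of high order $d$, subspaces of dimension $k$, distortion $\varepsilon$ and polynomially many rows, the optimal TT-rank is $d\sqrt k/\varepsilon$. It is attained by Rademacher cores, with about $k/\varepsilon^2$ rows, when the output is split between the two ends of the train. The matching lower bound holds for every joint distribution of the cores, all mode sizes and every decoding procedure. It follows from a structural theorem: on a suitable random subspace, any TT-matrix of rank $r$ has only about $(r/d)^2$ singular values that are not negligible. For mode size $n$, the optimal storage is therefore about $nd^3k/\varepsilon^2$, even if several trains may be stacked.

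## 1 Introduction

Random projection replaces high-dimensional data by a small sketch that retains their geometry. A random matrix $R\in\mathbb R^{M\times N}$ is an *$(\varepsilon,\delta,k)$ oblivious subspace embedding* if, for each $k$-dimensional subspace of $\mathbb R^N$, with probability at least $1-\delta$,

$$
(1-\varepsilon)\|x\|^2\le\|Rx\|^2\le(1+\varepsilon)\|x\|^2\quad\text{for all $x$ in the subspace.}\tag{1}
$$

The case $k=1$ is the Johnson–Lindenstrauss property [1]. For constant $\delta$, a dense Gaussian matrix achieves (1) with $M=O(k/\varepsilon^2)$, which is optimal [2]. When the data are tensors of order $d$, however, $N=n^d$ and a dense matrix cannot be stored.

Feng, Tang, He, Zhou and Liao [3] proposed storing $R$ in the tensor train format [4]. A related construction had been used for the randomized SVD [5]. Feng et al. set all TT-ranks to one, after experiments with $d=3$ showed little dependence on the rank. They chose Rademacher cores because these minimize their variance bound. This leaves a basic question: over all ranks and all distributions of the cores, what is the smallest TT representation that satisfies (1)?

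Several sufficient conditions are known. Composing one sketch per mode, as in [6, 7], shows that a Gaussian train with its output on one end core needs rank at most $O(dk/\varepsilon^2)$ [8]. Cazeaux, Dupuy and Figueroa Justiniano [8] showed that $O(\varepsilon^{-2})$ stacked trains of rank $O(dk)$ also suffice, and [9] extends this to orthogonal cores. Sketches with independent TT rows were introduced in [10]. For the weaker injection property, which keeps only the lower inequality in (1), $O(k)$ trains of rank $O(d)$ suffice at constant distortion [8, 11].

The negative results in this literature concern restricted classes. Rakhshan and Rabusseau [12] showed that, for Gaussian cores of fixed rank and a single output core, the variance does not vanish as $M$ grows. Camaño, Epperly, Meyer and Tropp [11] showed that rows with Gaussian cores need rank of order $d$ to have Gaussian-like fourth moments. Meyer, Swartworth and Woodruff [13] proved exponential lower bounds for rank-one queries under a conditioning assumption. The cost lower bounds of [7] apply to embeddings that meet a particular sufficient condition.

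We answer the question up to logarithmic factors, which we hide by a tilde. There are three contributions.

1. A single train with Rademacher cores, rank $\widetilde O(d\sqrt k/\varepsilon)$ and $\widetilde O(k/\varepsilon^2)$ rows satisfies (1) (Theorem 3).
2. On a suitable random subspace, every stack of $P$ trains of rank $r$ acts as a matrix with only $\widetilde O(Pr^2/d^2)$ rows (Theorem 6).
3. Consequently $Pr^2=\widetilde\Omega(d^2k/\varepsilon^2)$ is necessary for (1). This holds for arbitrary distributions, for binary modes, and for arbitrary nonlinear processing of the sketch (Theorem 7).

The last two statements assume that $d$ is at least a constant times $\log^2(dMk/\varepsilon)$.

The lower bound rests on the loss of numerical rank in long products of random matrices. For invariant ensembles, this is studied in physics as purification [14, 15]. Our proof has the same outline as the argument for free fermions in [14], in which an entropy-like quantity decreases at a rate proportional to its square. The new ingredient, Lemma 4, gives such a decrease for completely arbitrary cores. Random product test vectors were used in [13], and hiding a weak signal in Gaussian noise is a standard device for sketching lower bounds [16]. The upper bound combines mode-by-mode composition [6, 7] with the method of [17] for matrix products.

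Section 2 sets up the format and the tools. Section 3 analyzes the construction. Section 4 proves the lower bounds and compares methods, and Section 5 concludes.

## 2 Tensor train format

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|x\|$ for the Euclidean norm, $\|A\|_q$ for the Schatten $q$-norm, $\|A\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A standard complex Gaussian vector has independent circularly symmetric entries with $\mathbb E|g_a|^2=1$.

### 2.1 Tensorized projection matrices

Let $d\ge2$ and $N=n_1\cdots n_d$, with all $n_j\ge2$. A *TT-matrix* has entries

$$
R(\alpha_1,\dots,\alpha_d;\beta_1,\dots,\beta_d)=\mathcal R_1(\alpha_1,\beta_1)\cdots\mathcal R_d(\alpha_d,\beta_d),
$$

where $\mathcal R_j(\alpha_j,\beta_j)\in\mathbb R^{r_{j-1}\times r_j}$ and $r_0=r_d=1$. We call $\alpha_j\le m_j$ the $j$-th *output* and $\beta_j\le n_j$ the $j$-th *input*. The index of size $r_j$ shared by cores $j$ and $j+1$ is the $j$-th *bond*.

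**Definition 1 (TT sketch).** A TT sketch is a random matrix obtained by stacking $P\ge1$ TT-matrices with common, nonrandom dimensions $(m_j,n_j,r_j)$. The joint distribution of the cores is arbitrary. The sketch has $M=P\prod_jm_j$ rows and *storage* $P\sum_jr_{j-1}m_jn_jr_j$. Its *rank* $r$ is the least number such that at least a quarter of $r_1,\dots,r_{d-1}$ are at most $r$.

When the interior TT-ranks are equal, $r$ is their common value. In general, a lower bound on $r$ applies to three quarters of them.

### 2.2 Basic operations

We reorder tensor factors when convenient. For $H\succeq0$ on $\mathcal X\otimes\mathcal Y$ and $g\in\mathcal Y$, define the contraction

$$
H[g]=(I\otimes g)^*H(I\otimes g).
$$

Successive contractions are written $H[g_1,\dots,g_j]$. If $g$ is standard complex Gaussian, then $\mathbb EH[g]$ is the partial trace of $H$ over $\mathcal Y$.

For $K\succeq0$ and $t>0$, define the *soft rank*

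$$
\operatorname{rk}_t(K)=\sum_i\min\{1,t\lambda_i(K)\}=\min_Q\big\{\operatorname{rank}Q+t\operatorname{tr}((I-Q)K)\big\},
$$

where $Q$ ranges over orthogonal projections. The second expression shows that $\operatorname{rk}_t$ is concave in $K$ and nondecreasing in $K$ and $t$. Projecting onto the sum of two optimal ranges shows that it is subadditive.

If $V$ is a random matrix with $\mathbb EVV^*=sI$, then

$$
\mathbb E\operatorname{rk}_t(V^*KV)\le\operatorname{rk}_{st}(K).\tag{2}
$$

Indeed, split $K=K'+K''$ spectrally so that the right side equals $\operatorname{rank}K'+st\operatorname{tr}K''$. Then use $\operatorname{rk}_t(V^*KV)\le\operatorname{rank}K'+t\operatorname{tr}(V^*K''V)$.

### 2.3 Matrix moment inequalities

For a random matrix or scalar $A$, put $\|A\|_{L_q}=(\mathbb E\|A\|_q^q)^{1/q}$.

**Proposition 1.** Let $q\ge6$.

(a) (Khintchine [18].) If $B=\sum_a\xi_aY_a$, with fixed real matrices $Y_a$ and independent Rademacher signs $\xi_a$, then
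$$\|B^TB\|_{L_q}\le Cq\big(\|\mathbb EB^TB\|_q+\|\mathbb EBB^T\|_q\big).$$

(b) (Rosenthal [18].) For independent centered symmetric matrices $Z_i$,
$$\Big\|\sum_iZ_i\Big\|_{L_q}\le C\sqrt q\,\Big\|\sum_i\mathbb EZ_i^2\Big\|_{q/2}^{1/2}+Cq\Big(\sum_i\|Z_i\|_{L_q}^q\Big)^{1/q}.$$

(c) (Uniform smoothness [19, 17].) If $\mathbb E[\Delta\mid A]=0$, then
$$\|A+\Delta\|_{L_q}^2\le\|A\|_{L_q}^2+(q-1)\|\Delta\|_{L_q}^2.$$

## 3 Two-ended tensor train random projection

The construction divides the output equally between the first and the last core.

**Definition 2 (Two-ended projection).** Given an integer $m$, take $P=1$, $m_1=m_d=m$, all other $m_j=1$, and
$$r_1=\dots=r_{d-1}=r=dm.$$
All core entries are independent, and those of the $j$-th core are uniform on $\pm s_j^{-1/2}$, where $s_j=m_jr_j$.

Thus $M=m^2$ and $r=d\sqrt M$. We have $s_1=mr$, $s_d=m$, and $s_j=r$ otherwise. The matrix factors as $R=A_d\cdots A_1$. Here $A_j$ applies the $j$-th core, reshaped as an $s_j\times r_{j-1}n_j$ matrix, to bond $j-1$ and input $j$, and it leaves the other indices unchanged. The next lemma describes one such step.

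**Lemma 2.** Let $Y_a$ be real matrices of equal size, and put $\Gamma=\sum_aY_a^TY_a$ and $\Gamma'=\sum_aY_aY_a^T$. Let $B_1,\dots,B_s$ be independent copies of $\sum_a\xi_aY_a$. Then $\Delta=s^{-1}\sum_iB_i^TB_i-\Gamma$ is centered, and for $q\ge\max\{6,\log s\}$,

$$
\|\Delta\|_{L_q}\le C\sqrt{\frac{q\|\Gamma\|_{q/2}\|\Gamma'\|_q}{s}}+\frac{Cq^2}{s}\big(\|\Gamma\|_q+\|\Gamma'\|_q\big).
$$

*Proof.* The matrix $Z=B_1^TB_1-\Gamma$ equals $\sum_{a<b}\xi_a\xi_b(Y_a^TY_b+Y_b^TY_a)$, so it is centered. Since $(W+W^T)^2\preceq2(WW^T+W^TW)$ for every square $W$,

$$
\mathbb EZ^2\preceq2\sum_aY_a^T\Gamma'Y_a\preceq2\|\Gamma'\|_q\,\Gamma.
$$

Proposition 1(a) gives $\|Z\|_{L_q}\le Cq(\|\Gamma\|_q+\|\Gamma'\|_q)$. Now apply Proposition 1(b) and use $s^{1/q}\le e$. ∎

**Theorem 3.** Let $\varepsilon,\delta\in(0,1)$ and $q=\max\{6,\log(dm^2/\delta)\}$. There is an absolute constant $C_0$ such that the two-ended projection satisfies (1) whenever $m\ge C_0q^3\sqrt k/\varepsilon$. In particular, for all mode sizes, one can take

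$$
r=O\Big(\frac{d\sqrt k}{\varepsilon}\log^3\frac{dk}{\varepsilon\delta}\Big),\qquad M=O\Big(\frac{k}{\varepsilon^2}\log^6\frac{dk}{\varepsilon\delta}\Big).
$$

*Proof.* We follow three martingales as the cores are applied. Each time, we use Lemma 2 conditionally on the earlier cores, and then take $L_q$ norms using the Cauchy–Schwarz inequality.

*Step 1: the norm of one vector.* Let $\|x\|=1$, $y_j=A_j\cdots A_1x$ and $\tau_j=\|y_j\|^2$. Apply Lemma 2 with the slices of $y_{j-1}$ as column vectors $Y_a$. Then $\Gamma=\operatorname{tr}\Gamma'=\tau_{j-1}$. For $j<d$ we have $s_j\ge r\ge q^3$, so

$$
\|\tau_j-\tau_{j-1}\|_{L_q}\le C\sqrt{q/r}\,\|\tau_{j-1}\|_{L_q}.
$$

For large $C_0$, Proposition 1(c) gives

$$
\|\tau_j\|_{L_q}^2\le(1+Cq^2/r)^d\le e^{Cq^2/m}\le4\qquad(j<d).\tag{3}
$$

*Step 2: the unfoldings of one vector.* Fix $2\le j\le d$. For $1\le i<j$, reshape $y_i$ into a matrix $F_i$. Its rows are indexed by bond $i$ and inputs $i+1,\dots,j$. Its columns are indexed by the first output and inputs $j+1,\dots,d$. Put $\rho_i=F_i^TF_i$. We claim that

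$$
a:=\max_{1\le i<j}\|\rho_i\|_{L_q}\le Cq^3/m.\tag{4}
$$

The matrix $F_1$ is a Rademacher series with
$$\mathbb EF_1^TF_1=m^{-1}I_m\otimes\sigma,\qquad\mathbb EF_1F_1^T=r^{-1}I_r\otimes\sigma',$$
where $\sigma,\sigma'$ are partial traces of $xx^T$ and have trace one. Proposition 1(a) therefore gives $\|\rho_1\|_{L_q}\le Cq/m$.

For $2\le i<j$, apply Lemma 2 to the row blocks of $F_{i-1}$ indexed by bond $i-1$ and input $i$. Here $s=r$, $\Gamma=\rho_{i-1}$, $\Delta=\rho_i-\rho_{i-1}$ and $\operatorname{tr}\Gamma=\operatorname{tr}\Gamma'=\tau_{i-1}$. Hölder's inequality with $\theta=1/(q-1)$, together with $e^q\ge r$, gives

$$
\|\Gamma\|_{q/2}\le\|\Gamma\|_q^{1-\theta}\tau_{i-1}^{\theta}\le e\big(\|\Gamma\|_q+e^{1-q}\tau_{i-1}\big)\le C\big(\|\Gamma\|_q+\tau_{i-1}/r\big).
$$

By (3), it follows that $\|\rho_i-\rho_{i-1}\|_{L_q}^2\le C(qa/r+q^4/r^2)$. Summing with Proposition 1(c) and using $r=dm$, we get
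$$a^2\le Cq^2a/m+Cq^5/m^2.$$
This proves (4).

*Step 3: the subspace.* Let $X\in\mathbb R^{N\times k}$ have orthonormal columns. Put $X_j=A_j\cdots A_1X$ and $\Gamma_j=X_j^TX_j$. Apply Lemma 2 to the row blocks of $X_{j-1}$ indexed by bond $j-1$ and input $j$, so that $\Gamma=\Gamma_{j-1}$.

For $j=1$ we have $\|\Gamma'\|_q\le k$. For $j\ge2$, the matrix $\Gamma'$ is the sum of the matrices $\rho_{j-1}$ belonging to the $k$ columns of $X$, and (4) applies. Set $w_j=1/d$ for $j<d$ and $w_d=1$. In all cases,

$$
\frac1{s_j}\le\frac{w_j}m,\qquad\frac{\|\Gamma'\|_{L_q}}{s_j}\le\frac{Ckq^3w_j}{m^2}.
$$

Since $k\le e^q$, we also have $\|\Gamma\|_q\le\|\Gamma\|_{q/2}\le e^2(1+\|\Gamma-I\|_q)$.

Put $\eta=q^2\sqrt k/m\le\varepsilon/(C_0q)$. As long as $\|\Gamma_{j-1}-I\|_{L_q}\le1$, Lemma 2 gives

$$
\|\Gamma_j-\Gamma_{j-1}\|_{L_q}\le C\big(\eta\sqrt{w_j}+q^2w_j/m+q\eta^2w_j\big)\le C\eta\sqrt{w_j}.
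$$

We have $\Gamma_0=I$ and $\sum_jw_j\le2$. For large $C_0$, induction and Proposition 1(c) yield $\|\Gamma_j-I\|_{L_q}\le C\sqrt q\,\eta\le\varepsilon/e$ for every $j$. By Markov's inequality, $\|\Gamma_d-I\|_\infty>\varepsilon$ has probability at most $e^{-q}\le\delta$. ∎

## 4 Lower bounds for arbitrary TT-cores

From now on, nothing is assumed about the cores. The randomness used in the proofs comes from the test vectors.

### 4.1 Effect of random contractions

A Gaussian contraction is an unbiased estimate of a partial trace. We show that, if the matrix being contracted has small soft rank, the estimate is measurably more degenerate than its mean.

**Lemma 4.** Let $H\succeq0$ act on $\mathcal X\otimes\mathcal Y$, let $g\in\mathcal Y$ be standard complex Gaussian, and let $K=\mathbb EH[g]$. For $t>0$ and $0<\theta\le1/2$,

$$
\mathbb E\log\det(I+tH[g])\le\log\det(I+tK)-\frac\theta{16}\operatorname{rk}_t(K)+\frac{\theta^2}8\operatorname{rk}_{t/\theta}(H).
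$$

*Proof.* By scaling, assume $t=1$. Let $H=\sum_i\mu_i\psi_i\psi_i^*$ be a spectral decomposition. Let $Y$ be the matrix with columns
$$\sqrt{\mu_i}\,(I+K)^{-1/2}(I\otimes g)^*\psi_i.$$
Then $Y=\sum_az_aA_a$ for fixed matrices $A_a$ and independent standard complex Gaussians $z_a=\bar g_a$. Define

$$
S=\mathbb EYY^*=K(I+K)^{-1},\qquad T=\mathbb EY^*Y,\qquad\Delta=YY^*-S.
$$

These satisfy

$$
S\preceq I,\qquad T_{ii}\le\mu_i,\qquad\operatorname{tr}T=\operatorname{tr}S\ge\tfrac12\operatorname{rk}_1(K).\tag{5}
$$

Moreover, $I+\Delta=(I+K)^{-1/2}(I+H[g])(I+K)^{-1/2}$. We have $\mathbb E\Delta=0$, and $x-\log(1+x)\ge x^2/(2(2+x))$ for $x>-1$. Hence

$$
\gamma:=\log\det(I+K)-\mathbb E\log\det(I+H[g])\ge\tfrac12\mathbb E\operatorname{tr}\big(\Delta(2I+\Delta)^{-1}\Delta\big).\tag{6}
$$

To bound this from below, we correlate $\Delta$ with a weighted version of itself. Put

$$
B=(I+T)^{-1},\qquad\Theta=YBY^*-\mathbb EYBY^*=\sum_{a,b}(z_a\bar z_b-\delta_{ab})A_aBA_b^*.
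$$

The variables $z_a\bar z_b-\delta_{ab}$, indexed by ordered pairs, are orthonormal. Therefore

$$
\mathbb E\operatorname{tr}(\Theta\Delta)=\operatorname{tr}(BT^2)=:\beta,\qquad\mathbb E\|\Theta\|_F^2=\sum_{a,b}\|A_aBA_b^*\|_F^2=\operatorname{tr}(B^2T^2).
$$

Next, let $h_{abc}=z_a\bar z_bz_c-\delta_{ab}z_c-\delta_{bc}z_a$. By Wick's formula, these variables are orthogonal to every $z_a$, and
$$\mathbb E\,h_{abc}\bar h_{a'b'c'}=\delta_{bb'}(\delta_{aa'}\delta_{cc'}+\delta_{ac'}\delta_{ca'}).$$
Expanding the product gives
$$\Theta Y=\sum_{a,b,c}h_{abc}A_aBA_b^*A_c+YBT.$$
Since $\sum_cA_cA_c^*=S\preceq I$, we obtain

$$
\mathbb E\|\Theta Y\|_F^2\le2\sum_{a,b,c}\|A_aBA_b^*A_c\|_F^2+\operatorname{tr}(B^2T^3)\le2\operatorname{tr}(B^2T^2)+\operatorname{tr}(B^2T^3).
$$

Because $2I+\Delta\preceq2I+YY^*$, this implies

$$
\mathbb E\operatorname{tr}\big(\Theta(2I+\Delta)\Theta\big)\le4\operatorname{tr}(B^2T^2)+\operatorname{tr}(B^2T^3)\le4\beta.
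$$

The Cauchy–Schwarz inequality and (6) now give $\beta^2\le2\gamma\cdot4\beta$. Thus $\gamma\ge\beta/8$.

Finally, $\beta=\operatorname{tr}\varphi(T)$ for the convex function $\varphi(x)=x^2/(1+x)$, so $\beta\ge\sum_i\varphi(T_{ii})$. For $x\ge0$,
$$\varphi(x)\ge\tfrac12\min\{x,x^2\}\ge\theta x-\min\{\theta^2,\theta x\}.$$
By (5), $\beta\ge\frac\theta2\operatorname{rk}_1(K)-\theta^2\operatorname{rk}_{1/\theta}(H)$, which proves the lemma. ∎

Complex test vectors are needed here. A real linear combination of anticommuting symmetric orthogonal matrices is a multiple of an orthogonal matrix, so its singular values do not spread.

Iterating Lemma 4 shows that $\ell$ contractions divide the soft rank by about $\ell$.

**Lemma 5.** Let $H\succeq0$ be a random matrix on $\mathcal X\otimes\mathcal Y_1\otimes\dots\otimes\mathcal Y_\ell$ with $\mathbb E\operatorname{tr}H\le1$. Let $H_j$ be its partial trace over $\mathcal Y_{j+1},\dots,\mathcal Y_\ell$. Suppose that, for some $D>0$,
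$$\mathbb E\operatorname{rk}_{t\ell}(H_j)\le D\qquad(0\le j\le\ell).$$
Let $g_j\in\mathcal Y_j$ be standard complex Gaussians, independent of each other and of $H$. Then for every $\Lambda\ge1$,

$$
\mathbb E\operatorname{rk}_t(H[g_1,\dots,g_\ell])\le\frac{200\Lambda^2D}{\ell}+2te^{-\Lambda}.
$$

*Proof.* Put $K_j=H_j[g_1,\dots,g_j]$ and $f_j=\mathbb E\log\det(I+tK_j)$. The matrices $K_j$ form a martingale, so $f_j$ is nonincreasing.

Apply Lemma 4 conditionally to $H_j[g_1,\dots,g_{j-1}]$, whose partial trace over $\mathcal Y_j$ is $K_{j-1}$. By (2), for $1/\ell\le\theta\le1/2$,

$$
f_j\le f_{j-1}-\frac\theta{16}\mathbb E\operatorname{rk}_t(K_{j-1})+\frac{\theta^2D}8.\tag{7}
$$

For $x\ge0$ we have

$$
(\log2)\min\{1,x\}\le\log(1+x)\le\Lambda\min\{1,x\}+e^{-\Lambda}x.\tag{8}
$$

For $x\ge1$, the upper bound follows from the tangent to the logarithm at $e^\Lambda$. Set
$$\phi_j=\frac{f_j-te^{-\Lambda}}{\Lambda D}.$$
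By (8), $D\phi_j\le\mathbb E\operatorname{rk}_t(K_j)$. In particular $\phi_j\le\phi_0\le1$.

We claim that $\phi_\ell\le128\Lambda/\ell$. This is clear if $\phi_\ell\le4/\ell$. Otherwise, $\theta=\phi_{j-1}/4$ is admissible in (7) at every step, and it gives
$$\phi_j\le\phi_{j-1}-\frac{\phi_{j-1}^2}{128\Lambda}.$$
Hence $1/\phi_j\ge1/\phi_{j-1}+1/(128\Lambda)$, and the claim follows. The lower bound in (8) completes the proof. ∎

### 4.2 Effective number of rows

We apply Lemma 5 on both sides of a central block of modes. Each side reduces the soft rank by a factor of about $d$.

**Theorem 6.** Fix the dimensions of a TT sketch, and let $L$ be an integer with $2^L\ge dM$ and $d\ge32L^2$. There exist a block of consecutive modes, of total dimension $\nu$ with $2^L\le\nu\le N/2$, and a random unit vector $u\in\mathbb R^{N/\nu}$ on the other modes, with the following property.

Let $R$ be any TT sketch with these dimensions. Let $H\succeq0$ be a random real matrix whose range lies in the row space of $R$, with $\mathbb E\operatorname{tr}H\le1$. If $u$ is independent of $(R,H)$, then

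$$
\mathbb E\operatorname{rk}_{2^L}\Big(\frac N\nu H[u]\Big)\le J:=\frac{CPr^2L^8}{d^2}.\tag{9}
$$

*Proof.* *Step 1: choice of blocks.* At most $\log_2M\le L-1$ modes have $m_j>1$. They divide the bonds into at most $L$ runs. Some run contains at least $(d-1)/(4L)$ bonds with $r_j\le r$. Cut the train at every $L$-th such bond.

This produces at least $d/(4L^2)-2$ consecutive blocks. Each has at least $L$ modes, all with $m_j=1$. Keep $2\ell+1$ consecutive blocks, with

$$
\ell\ge\frac d{16L^2}.
$$

Denote their complexified input spaces by $\mathcal X_{-\ell},\dots,\mathcal X_\ell$. Each has dimension at least $2^L$. Put $\nu=\dim\mathcal X_0$.

Let $H_{i,j}$ be the partial trace of $H$ onto $\mathcal X_{-i}\otimes\dots\otimes\mathcal X_j$. We claim that

$$
\operatorname{rank}H_{i,j}\le Pr^2\qquad(0\le i,j\le\ell).\tag{10}
$$

In each train, the product of the cores in these blocks is a matrix with at most $r^2$ entries. Regard each entry as a function of the inputs in the blocks. Over all $P$ trains, these functions span a space $\mathcal S$ of dimension at most $Pr^2$. Every row of $R$ lies in the tensor product of $\mathcal S$ with the remaining modes. The range of $H$ does too, so the range of $H_{i,j}$ lies in $\mathcal S$.

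*Step 2: contraction from both sides.* Let $t=2^L$ and $\Lambda=\log(td^2)\le3L$. For $i\ne0$, take independent standard complex Gaussians $g_i\in\mathcal X_i$, independent of $H$.

Fix $0\le j\le\ell$. Apply Lemma 5 to $H_{\ell,j}$, with threshold $t\ell$, $\mathcal X=\mathcal X_0\otimes\dots\otimes\mathcal X_j$ and $\mathcal Y_i=\mathcal X_{-i}$. By (10),

$$
\mathbb E\operatorname{rk}_{t\ell}\big(H_{\ell,j}[g_{-1},\dots,g_{-\ell}]\big)\le D':=\frac{200\Lambda^2Pr^2}\ell+\frac{2\ell}{d^2}.
$$

As $j$ varies, these are exactly the hypotheses of Lemma 5 for the random matrix $H_{\ell,\ell}[g_{-1},\dots,g_{-\ell}]$, with threshold $t$, $\mathcal X=\mathcal X_0$ and $\mathcal Y_j=\mathcal X_j$. After contraction with $g_1,\dots,g_\ell$, its expected soft rank is therefore at most

$$
\frac{200\Lambda^2D'}\ell+\frac2{d^2}\le\frac{C\Lambda^4Pr^2}{\ell^2}\le\frac{CPr^2L^8}{d^2}.\tag{11}
$$

Let $g'$ be one further independent standard complex Gaussian on all the modes outside the blocks. Put $w=g'\otimes\bigotimes_{i\ne0}g_i$. Averaging over $g'$ and using concavity shows that (11) also bounds $\mathbb E\operatorname{rk}_t(H[w])$.

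*Step 3: a real unit vector.* The variable $\zeta=\nu\|w\|^2/N$ has mean one and
$$\mathbb E\zeta^2\le2(1+2^{-L})^{2\ell}\le2e.$$
By the Paley–Zygmund inequality, $\mathbb P(\zeta\ge1/2)\ge1/(8e)$. Condition $w$ on this event. This increases the bound (11) by a factor of at most $8e$.

Let $u$ be the longer of $\operatorname{Re}w$ and $\operatorname{Im}w$, normalized. Since $H$ is real,

$$
H[w]+\overline{H[w]}=2H[\operatorname{Re}w]+2H[\operatorname{Im}w]\succeq\frac N{2\nu}H[u].
$$

Monotonicity and subadditivity give $\operatorname{rk}_t(\frac N\nu H[u])\le4\operatorname{rk}_t(H[w])$, which proves (9). ∎

The theorem depends only on the row space of $R$, so poor conditioning of $R$ plays no role. To use this, let $U=I_\nu\otimes u$, an $N\times\nu$ isometry. Choose a matrix $O$ whose rows are an orthonormal basis of the row space of $R$, in such a way that
$$\frac N\nu OUU^TO^T=\operatorname{diag}(\kappa_i).$$
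Taking $H=O^TO/M$ in (9) gives

$$
\mathbb E\sum_i\min\{1,2^L\kappa_i/M\}\le J.\tag{12}
$$

### 4.3 Necessary TT-ranks

A subspace embedding allows one to estimate $X^TX$ by $(RX)^T(RX)$. The following lower bound permits any other estimator as well.

**Theorem 7.** There are absolute constants $C_1,c>0$ with the following property. Let $R$ be a TT sketch, let $0<\varepsilon\le1/2$, and put $L=\lceil\log_2(C_1dMk/\varepsilon^2)\rceil$. Assume $d\ge32L^2$. Suppose that some possibly randomized procedure computes $\widehat\Gamma$ from $(R,RX)$ so that, for every $X\in\mathbb R^{N\times k}$,

$$
\mathbb P\big((1-\varepsilon)X^TX\preceq\widehat\Gamma\preceq(1+\varepsilon)X^TX\big)\ge\tfrac23.
$$

Then

$$
Pr^2\ge\frac{c\,d^2k}{\varepsilon^2L^8}.\tag{13}
$$

In particular, (13) holds if $R$ satisfies (1) with $\delta=1/3$.

*Proof.* We encode $k+2$ bits in $X^TX$ and bound the information that reaches the sketch.

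*The hard input.* By a volume argument, the unit ball of $\mathbb R^{k-1}$ contains $2^{k-1}$ points $p$ at mutual distance at least $1/2$. The angle between any two of the vectors $(1,p)$ has squared sine at least $1/16$. Let $\mathcal V$ consist of the vectors in these directions with squared lengths $1000^i\varepsilon$, for $1\le i\le8$. Thus $|\mathcal V|=2^{k+2}$.

Draw $v$ uniformly from $\mathcal V$, and put

$$
X=\nu^{-1/2}UG_1(I+vv^T)^{1/2}+N^{-1/2}G_2,\qquad\Gamma_v=2I+vv^T.
$$

Here $G_1\in\mathbb R^{\nu\times k}$ and $G_2\in\mathbb R^{N\times k}$ are standard Gaussian matrices, and $R,u,v,G_1,G_2$ are independent.

*The estimate identifies $v$.* Condition on $(u,v)$, and extend the columns of $U$ to an orthonormal basis. In this basis the rows of $X$ are independent centered Gaussians. They form two identically distributed groups, of sizes $\nu$ and $N-\nu$, and the mean of $X^TX$ is $\Gamma_v$.

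The Gram matrix of at least $Ck/\varepsilon^2$ i.i.d. centered Gaussian vectors in $\mathbb R^k$ lies between $1-\varepsilon$ and $1+\varepsilon$ times its mean with probability at least $11/12$ [20, Theorem 4.6.1]. Both groups are this large when $C_1$ is large. Hence, with probability at least $1/2$,

$$
(1-\varepsilon)^2\Gamma_v\preceq\widehat\Gamma\preceq(1+\varepsilon)^2\Gamma_v.\tag{14}
$$

Suppose that the same $\widehat\Gamma$ satisfies (14) for distinct $v,v'\in\mathcal V$, with $\|v\|\ge\|v'\|$. Then $\Gamma_v\preceq(1+16\varepsilon)\Gamma_{v'}$. If the directions agree, testing along $v$ gives $\|v\|^2\le32\varepsilon+9\|v\|^2/1000$. If they differ, testing on the unit vector in their span that is orthogonal to $v'$ gives $\|v\|^2/16\le32\varepsilon$. Both contradict $\|v\|^2\ge1000\varepsilon$.

Thus $v$ can be recovered with probability at least $1/2$. By Fano's inequality, the conditional mutual information satisfies

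$$
\mathrm I(v;RX\mid R,u)\ge\tfrac12\log|\mathcal V|-\log2=\tfrac k2\log2.\tag{15}
$$

*The sketch carries little information.* Given $(R,u)$, the sketch is a function of $\sqrt N\,OX$. Given $v$ as well, the rows of this matrix are independent centered Gaussians with covariances $(1+\kappa_i)I+\kappa_ivv^T$.

Put $x_i=\|v\|^2\kappa_i/(1+\kappa_i)$. The relative entropy of row $i$ with respect to $\mathcal N(0,(1+\kappa_i)I)$ is

$$
\tfrac12\big(x_i-\log(1+x_i)\big)\le x_i^2/4\le C\varepsilon^2\min\{1,\kappa_i\}.
$$

The reference distribution does not depend on $v$. By (12) and $2^L\ge M$, the left side of (15) is therefore at most $C\varepsilon^2J$. This proves (13). ∎

Theorem 6 also applies to the injection property of [8, 11].

**Corollary 8.** Let $R$ be a TT sketch with $\mathbb ER^TR=I$, and let $0<\alpha\le1$. Suppose that, for each $k$-dimensional subspace, $\|Rx\|^2\ge\alpha\|x\|^2$ holds throughout the subspace with probability at least $1/2$. If $L=\lceil\log_2(dMk/\alpha)\rceil$ and $d\ge32L^2$, then $Pr^2\ge cd^2k/L^8$.

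*Proof.* Take $H=R^TR/N$, and let $V$ be an independent, uniformly random $\nu\times k$ isometry. Then $\mathbb E\,\nu VV^T=kI$. By the hypothesis, (2) and (9),

$$
\frac k2\le\mathbb E\operatorname{rk}_{1/\alpha}\big((RUV)^T(RUV)\big)\le\mathbb E\operatorname{rk}_{k/\alpha}\Big(\frac N\nu H[u]\Big)\le J.\qquad∎
$$

More generally, once a little noise is added to the input, a TT sketch can be simulated by an unstructured sketch with about $J$ rows.

**Corollary 9.** In the setting of Theorem 6, let $p\le2^L$ and $\sigma>0$. Let $V$ be an independent, uniformly random $\nu\times p$ isometry. There is a matrix $S$, determined by $(R,u,V)$ and with at most $J$ rows in expectation, with the following property. For fixed $Z\in\mathbb R^{p\times k}$ and an independent standard Gaussian matrix $G$, put
$$X=UVZ+\sigma N^{-1/2}G.$$
Then the law of $RX$ given $(R,u,V)$ can be sampled from $(R,u,V,SZ)$, with expected total variation error at most $M\|Z\|_F/(\sigma2^{L/2})$.

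*Proof.* Let $O'$ consist of the rows of $O$ with $\kappa_i\ge M2^{-L}$, and let $O''$ consist of the others. Put $S=O'UV$. Its expected number of rows is at most $J$, by (12).

The matrix $O'X$ is $SZ$ plus Gaussian noise of known distribution. Replace the conditionally independent matrix $O''X$ by its noise part. The resulting relative entropy is $N\|O''UVZ\|_F^2/(2\sigma^2)$. Its mean over $V$ is

$$
\frac{\|Z\|_F^2}{2\sigma^2}\sum_{\kappa_i<M2^{-L}}\kappa_i\le\frac{M^2\|Z\|_F^2}{2^{L+1}\sigma^2}.
$$

Pinsker's inequality finishes the proof. ∎

### 4.4 Comparison with Gaussian TT and TTStack

Theorems 3 and 7 together give the optimal rank and storage.

**Corollary 10.** Fix a sufficiently large constant $a$. Let all $n_j=n\ge2$, let $0<\varepsilon\le1/2$, and assume $d\ge C_a\log^2(dk/\varepsilon)$, where $C_a$ depends only on $a$. Consider all TT sketches with $M\le(dk/\varepsilon)^a$ that satisfy (1) with $\delta=1/3$. Up to powers of $\log(dk/\varepsilon)$:

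- the least possible maximal TT-rank of a single train is $d\sqrt k/\varepsilon$;
- the least possible storage, over all $P$, is $nd^3k/\varepsilon^2$.

*Proof.* The upper bounds follow from Theorem 3, since the two-ended projection has storage at most $ndr^2$. The lower bound on the rank is (13) with $P=1$.

For the storage, fewer than $(d-1)/4$ bonds have $r_j<r$. Hence at least $(d-3)/2$ cores of each train have both adjacent ranks at least $r$. The storage is thus at least $cPndr^2$, and (13) applies. ∎

Table 1 compares the guarantees. In addition, Corollary 8 shows that the injections of [8, 11], which use $O(k)$ trains of rank $O(d)$, have optimal storage up to logarithmic factors.

**Table 1.** Subspace embedding guarantees at constant failure probability, with constants and logarithmic factors omitted.

| | Rows $M$ | Trains $P$ | Rank $r$ | Storage |
|---|---|---|---|---|
| Gaussian TT [7, 8] | $dk/\varepsilon^2$ | $1$ | $dk/\varepsilon^2$ | $nd^3k^2/\varepsilon^4$ |
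| TTStack [8, 9] | $dk/\varepsilon^2$ | $\varepsilon^{-2}$ | $dk$ | $nd^3k^2/\varepsilon^2$ |
| Two-ended (Theorem 3) | $k/\varepsilon^2$ | $1$ | $d\sqrt k/\varepsilon$ | $nd^3k/\varepsilon^2$ |
| Lower bound ([2], Theorem 7) | $k/\varepsilon^2$ | any | $d\sqrt{k/P}/\varepsilon$ | $nd^3k/\varepsilon^2$ |

These results also address the two design choices of [3] at high order. Independent Rademacher entries are optimal up to logarithmic factors among all distributions, including dependent ones. Small ranks, in contrast, cannot be kept. Take $P=k=1$ and $\varepsilon=1/2$ in Theorem 7, and fix $0<\eta\le1$. For large $d$, a rank $r\le d^{1-\eta}$ then forces $M\ge\exp(cd^{\eta/4})$, whatever the cores and the decoder.

## 5 Conclusion

For tensors of high order, a TT-matrix of rank $r$ can replace about $(r/d)^2$ dense Gaussian rows in a subspace embedding, and no more. The two-ended Rademacher projection attains this limit. The obstruction comes only from the rank bounds (10) on intervals of modes, which is why it survives changes of distribution, stacking and nonlinear decoding.

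Our upper and lower bounds differ by logarithmic factors, and the lower bound requires $d$ to be at least of order $\log^2(dMk/\varepsilon)$. Storage here counts all entries of the cores, so sparse or pseudorandom cores may have shorter descriptions. The exact logarithmic factors, and the least time needed to apply an optimal sketch to TT data, are not determined here.
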